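# Testing constant separation of conditional Fréchet means: three minimax exponents and the Blaschke condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for testing that the geodesic distances between several conditional Fréchet mean functions do not vary with the predictor. Predictors lie in $[0,1]^p$ and alternatives are separated in $L^2$. The conditional response densities are $\beta$-Hölder in the predictor, with $\beta>p/4$, and are supported in small balls whose centers range over a sufficiently large compact set. Over all connected complete smooth Riemannian response manifolds, the exponent takes exactly three values. It is $2\beta/(4\beta+p)$ in dimension one. In higher dimensions it is $4\beta/(8\beta+3p)$ if the injectivity radius equals the diameter, as for round spheres and Hadamard manifolds. On every other manifold it is the estimation exponent $\beta/(2\beta+p)$, even for tests whose level is controlled only asymptotically at each fixed distribution. In particular, the testing exponent distinguishes the round metrics among all metrics on a sphere of dimension at least two.

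**Keywords:** Fréchet regression; minimax testing; cut locus; Blaschke manifold; moment matching.

## 1 Introduction

A conditional Fréchet mean describes how the center of a metric-space-valued response moves with a predictor (Petersen and Müller, 2019). Local estimators of this function attain the familiar nonparametric rates under broad conditions (Schötz, 2022; Im and Jeon, 2026; Im and Kurisu, 2026). For concentrated responses on a manifold, the geometry affects only the constants in those rates.

Miyazaki and Im (2026) construct simultaneous confidence tubes for conditional Fréchet means and use their theory to compare groups. Besides constancy and equality of the mean functions, their cardiovascular analysis tests a less familiar hypothesis: the means may move, but their pairwise distances stay constant. Their Wald test of this hypothesis uses a fixed grid. It is justified at each fixed distribution for which either all means coincide or the covariance of the squared-distance contrasts is nondegenerate.

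Their tubes also give a test over a whole region, which rejects when no constant distances are compatible with the tubes. For smoothness $2<\beta\le3$, the tubes can have radius $n^{-\beta/(2\beta+p)}$ up to logarithms. We ask how much finer the resolution of a test can be.

Euclidean theory allows several answers. A simple null can be tested in $L^2$ at the faster rate $n^{-2\beta/(4\beta+p)}$ (Ingster and Suslina, 2003), whereas testing positivity is nearly as hard as estimation (Juditsky and Nemirovski, 2002). Intermediate exponents arise in estimating even $L^r$ norms (Lepski et al., 1999). Comminges and Dalalyan (2013) treat a null defined by one integrated quadratic constraint, and Kania et al. (2025) treat norm balls. For Fréchet regression, Song et al. (2026) and Cai et al. (2026) give significance and specification tests. We know of no minimax result for constant separation, even for responses in $\mathbb R^2$.

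For the model of Section 2, with small conditional supports, a sufficiently large response region and $\beta>p/4$, we find the exponent on every connected complete smooth manifold.

| Response manifold | Examples | Minimax separation |
|---|---|---|
| dimension one | line, circle | $n^{-2\beta/(4\beta+p)}$ |
| dimension $\ge2$, injectivity radius $=$ diameter | $\mathbb R^q$, affine-invariant SPD matrices, round spheres, $SO(3)$ | $n^{-4\beta/(8\beta+3p)}$ |
| injectivity radius $<$ diameter | tori, products of spheres, nonround spheres | $n^{-\beta/(2\beta+p)+o(1)}$ |

The first two rates are sharp up to constants. The lower bound in the third row also holds under the weaker, fixed-distribution notion of validity used by Miyazaki and Im. The resolution of their tubes can therefore be improved by a power of $n$ for this problem if and only if the injectivity radius equals the diameter.

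The main step is geometric. When the two quantities differ, we find a smooth curve that stays on a distance sphere for $t\ge0$ and leaves it at an almost linear rate for $t<0$. This embeds a positivity problem in the null hypothesis. No genericity or analyticity is assumed, and all cut points may be conjugate. When the two quantities agree, the distance is encoded by square roots of smooth nonnegative functions, and a fourth-moment obstruction determines the rate.

Section 2 states the problem and Section 3 constructs the tests. Section 4 gives the theorems, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Problem Setting and Minimax Separation

### 2.1 Problem setting

Let $\mathcal Y$ be a connected complete $C^\infty$ Riemannian manifold without boundary, with dimension $q\ge1$ and distance $d$. There are $k\ge2$ independent groups. Group $a$ consists of $n$ independent copies of $(X_a,Y_a)\in[0,1]^p\times\mathcal Y$.

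Fix a nonempty compact set $\mathcal K\subset\mathcal Y$, and let $\mathcal K^+$ be its closed $1$-neighborhood. Fix $0<\rho\le1/10$ so small that, for every $\omega\in\mathcal K^+$,
$$
\operatorname{inj}(\omega)>10\rho,\qquad \operatorname{Hess}_\omega d^2(\cdot,y)\succeq I\quad\text{whenever }d(\omega,y)\le10\rho. \tag{1}
$$
Let $\mathcal Q$ be the set of probability measures supported in some ball $\overline B(y_*,\rho)$ with $y_*\in\mathcal K$. Each has a unique Fréchet mean; see Section A.

The norm $\|\cdot\|_{C^\beta}$ on $[0,1]^p$ is the sum of the supremum norms of the derivatives of order less than $\beta$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorms of those of order $\lceil\beta\rceil-1$. Fix $\beta>p/4$ and $L\ge2$. The model $\mathcal P$ consists of the distributions satisfying the following assumption.

**Assumption 1.** For each $a$, the predictor $X_a$ has a density with values in $[1/L,L]$. For every $z$, the law of $Y_a$ given $X_a=z$ belongs to $\mathcal Q$ and has a volume density $f_a(\cdot\mid z)$, with
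$$
\int_{\mathcal Y}\|f_a(y\mid\cdot)\|_{C^\beta}\,\mathrm{vol}(dy)\le L.
$$

For $2<\beta\le3$, this is a uniform version of regime (C) of Miyazaki and Im (2026), with the small supports of their Remark 4.1. The predictor densities are unknown, may differ between groups, and need not be continuous.

Let $m_a(z)$ minimize $\mathbb E[d^2(Y_a,\cdot)\mid X_a=z]$. Using Lebesgue measure on the cube, put
$$
D_{ab}(z)=d(m_a(z),m_b(z)),\qquad \operatorname{sd}(g)=\Big\|g-\int g\Big\|_2,\qquad \Delta(P)=\max_{a<b}\operatorname{sd}(D_{ab}).
$$
The null hypothesis is $\Delta(P)=0$.

### 2.2 Geometric notation

Write $S_o$ for the unit sphere of $T_o\mathcal Y$. The cut time of $u\in S_o$ is
$$
c(u)=\sup\{t:d(o,\operatorname{Exp}_o tu)=t\}\in(0,\infty],
$$
and $\operatorname{inj}\mathcal Y$ is the infimum of all cut times. We distinguish three types.

- **Type I:** $q=1$.
- **Type II:** $q\ge2$ and $\operatorname{inj}\mathcal Y=\operatorname{diam}\mathcal Y$, where both may be infinite.
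- **Type III:** $\operatorname{inj}\mathcal Y<\operatorname{diam}\mathcal Y$, which forces $q\ge2$.

The compact manifolds of type II are called Blaschke manifolds. The noncompact ones are those with no cut points.

### 2.3 Separation rates

Fix $\alpha\in(0,1/2)$, and allow randomized tests. The minimax separation $\varepsilon_n^*$ is the infimum of the $\varepsilon>0$ for which some test $\psi$ satisfies
$$
\sup_{P\in\mathcal P:\,\Delta(P)=0}\mathbb E_P\psi\le\alpha,\qquad
\operatorname{pow}(\psi,\varepsilon):=\inf_{P\in\mathcal P:\,\Delta(P)\ge\varepsilon}\mathbb E_P\psi\ge1-\alpha.
$$
A sequence of tests is *pointwise valid* if $\limsup_n\mathbb E_P\psi_n\le\alpha$ for each fixed null $P\in\mathcal P$. The three rates in the introduction are, in order,
$$
\varepsilon_{n,\kappa}=n^{-\beta/(2\beta+p-p/\kappa)},\qquad \kappa=2,4,\infty.
$$

## 3 Tests of Constant Separation

### 3.1 Surrogates for the distance

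We use the following functions $\Phi$ on $\mathcal Y\times\mathcal Y$. Here $R$ is the diameter.

- On the line, use $y'-y$.
- On the circle, use $\cos\{\pi(y'-y)/R\}$ and $\sin\{\pi(y'-y)/R\}$.
- In type II, use $d^2$ if $R=\infty$. Otherwise use $\sin^2\{\pi d/(2R)\}$ and $\cos^2\{\pi d/(2R)\}$.
- In type III, use $d$.

The type II surrogates are smooth by Theorem 4.1(i). For each triple $(a,b,\Phi)$ with $a<b$, put $\lambda(z)=\Phi(m_a(z),m_b(z))$.

### 3.2 Bias-corrected estimator

Given $\kappa$, write $\varepsilon=\varepsilon_{n,\kappa}$. Partition the cube into $N=h^{-p}$ cells of side $h=1/\lceil\varepsilon^{-1/\beta}\rceil$. With $\nu=nh^p$ and $\sigma=\nu^{-1/2}$,
$$
h^{2\beta}\asymp\varepsilon^2\asymp N^{-1/\kappa}\sigma^2. \tag{2}
$$
Since $\beta>p/4$, the quantity $\nu$ grows as a positive power of $n$. We can thus fix an integer $J\ge2$ with $\sigma^{J+1}=O(\varepsilon^2)$.

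Let $\chi$ be smooth and nondecreasing, equal to $t^2/2$ on $[0,6\rho]$ and constant on $[8\rho,\infty)$. Represent a response $y$ by the function $\ell_y=\chi(d(\cdot,y))$. We regard $\ell_y$ as an element of a Sobolev space $\mathbb H$ on a compact smooth domain whose interior contains $\mathcal K^+$. The Sobolev order is chosen so that the Hilbert space $\mathbb H$ embeds continuously in $C^{J+2}$. Put
$$
F_a(z)=\mathbb E[\ell_{Y_a}\mid X_a=z],\qquad F=(F_a,F_b).
$$
Lemma C.1 supplies a known function $\Lambda:\mathbb H^2\to\mathbb R$ such that $\lambda=\Lambda\circ F$.

From each group take $2(J+1)$ disjoint blocks, whose sizes are independent Poisson variables with mean $n/\{4(J+1)\}$. Accept the null if the sample is exhausted. In each block and cell, regress $\ell_Y$ on the monomials of degree less than $\beta$ in the predictor rescaled to the unit cube. Replace the fit by zero unless the Gram matrix, divided by $\nu$, has spectrum in $[1/C_1,C_1]$, where $C_1$ is a large constant.

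This gives independent, identically distributed estimates $\widehat F^0,\ldots,\widehat F^{2J+1}$ of $F$. For smooth $\Phi$, define pointwise in $z$
$$
\widehat\lambda=\sum_{j=0}^J\frac1{j!}D^j\Lambda(\widehat F^0)[\widehat F^1-\widehat F^0,\ldots,\widehat F^j-\widehat F^0].
$$
Let $\widehat\lambda'$ be the independent copy built from the remaining blocks. Taylor corrections with split samples come from smooth functional estimation; see Ibragimov et al. (1987) and Koltchinskii and Li (2023).

### 3.3 Test statistics

Define
$$
\widehat T=\int\widehat\lambda\,\widehat\lambda'-\int\widehat\lambda\int\widehat\lambda',\qquad \widehat\mu=\int\widehat\lambda.
$$
For a large constant $A$ depending on the model and on $\alpha$, reject if some triple $(a,b,\Phi)$ satisfies
$$
\begin{cases}
\widehat T>A\varepsilon^2,&\text{type I, with }\kappa=2,\\
\widehat T>A\varepsilon^2\{\max(\widehat\mu,0)+\varepsilon^2\},&\text{type II, with }\kappa=4,\\
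\operatorname{sd}(\Lambda\circ\widehat F^0)>A\varepsilon,&\text{type III, with }\kappa=\infty.
\end{cases} \tag{3}
$$

## 4 Asymptotic Theory

### 4.1 Geometric dichotomy

**Theorem 4.1.**

(i) *If $\mathcal Y$ has type II and diameter $R$, then $d^2$ (when $R=\infty$) or $\cos(\pi d/R)$ (when $R<\infty$) is smooth on $\mathcal Y\times\mathcal Y$.*

(ii) *If $\mathcal Y$ has type III, there are $o\in\mathcal Y$, $r>0$ and a smooth curve $\eta:\mathbb R\to\mathcal Y$ such that, for every $\tau>0$ and all sufficiently small $t\ge0$,*
$$
d(o,\eta(t))=r,\qquad d(o,\eta(-t))\le r-t^{1+\tau}.
$$

The response region must be large enough to contain this configuration.

**Assumption 2.** If $\mathcal Y$ has type III, then $\mathcal K$ contains points $o$ and $\eta(0)$ as in Theorem 4.1(ii).

This holds for all sufficiently large balls $\mathcal K$ about a given point, and for $\mathcal K=\mathcal Y$ when $\mathcal Y$ is compact.

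### 4.2 Tests with uniform level

**Theorem 4.2.** *Under Assumptions 1 and 2, with $\beta>p/4$, the following hold.*

(i) *In type I, $\varepsilon_n^*\asymp n^{-2\beta/(4\beta+p)}$.*

(ii) *In type II, $\varepsilon_n^*\asymp n^{-4\beta/(8\beta+3p)}$.*

(iii) *In type III, there is a constant $C$ such that, for every $\tau>0$ and all large $n$,*
$$
n^{-\beta/(2\beta+p)-\tau}\le\varepsilon_n^*\le Cn^{-\beta/(2\beta+p)}.
$$

*The tests in (3) attain the upper bounds.*

**Remark 4.1.** Suppose that all pairs $(m_a(z),m_b(z))$ are restricted to a known compact set near which $d$ is smooth. Take a smooth $\Phi$ equal to $d$ on that set. By Lemma C.3(i), the first test in (3) then attains $\varepsilon_{n,2}$ on every manifold. The slower rates are thus caused by means that nearly coincide or lie near each other's cut locus.

### 4.3 Tests with pointwise asymptotic level

Weakening the level requirement removes the loss in type II, but not the loss in type III.

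**Theorem 4.3.** *Under Assumptions 1 and 2, with $\beta>p/4$, the following hold.*

(i) *Let $\mathcal Y$ have type I or II, and let $g_n\to\infty$. Some pointwise valid sequence satisfies $\operatorname{pow}(\psi_n,g_n\varepsilon_{n,2})\to1$. Every pointwise valid sequence satisfies $\limsup_n\operatorname{pow}(\psi_n,\varepsilon_{n,2}/g_n)\le\alpha$.*

(ii) *Let $\mathcal Y$ have type III. For every $\tau>0$, every pointwise valid sequence satisfies*
$$
\limsup_n\operatorname{pow}\big(\psi_n,n^{-\beta/(2\beta+p)-\tau}\big)\le\alpha.
$$

**Remark 4.2.** All the lower bounds use uniform predictors and a known conditional law in every group but one. In the construction for type III, the null value of each distance is also known.

## 5 Examples

The three response manifolds used by Miyazaki and Im (2026) have type II. They are the round sphere, the SPD matrices with the affine-invariant metric, and the unit tangent bundle of $\mathbb S^2$ with its standard Sasaki metric, which is a round $\mathbb{RP}^3$. The next corollary shows that this property is easily lost.

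**Corollary 5.1.** *Let $q\ge2$, and impose the conditions of Theorem 4.2.*

(i) *For a Riemannian metric on $\mathbb S^q$, the minimax exponent is $4\beta/(8\beta+3p)$ if the metric is round, and $\beta/(2\beta+p)$ otherwise.*

(ii) *For a manifold of nonpositive sectional curvature, the exponent is $4\beta/(8\beta+3p)$ if it is simply connected, and $\beta/(2\beta+p)$ otherwise.*

(iii) *For a Riemannian product of two manifolds of positive dimension, at least one of them compact, the exponent is $\beta/(2\beta+p)$.*

For example, let $\beta=2$ and $p=2$. The exponent is $2/5$ on the circle, $4/11$ on the round sphere, and $1/3$ on an ellipsoid of arbitrarily small positive eccentricity.

## 6 Discussion

In this model every conditional law is concentrated far from the cut locus of its own mean, so each mean is a regular parameter. Comparing two means brings the global geometry back, because one mean may lie on the cut locus of the other. The resulting exponent depends on the manifold only through its type.

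Several questions remain. The bounds in type III differ by a factor $n^{o(1)}$. The tests use the constants of the model and are designed to establish rates; we have not studied adaptation or practical calibration. We do not treat $\beta\le p/4$. Finally, the results concern $L^2$ alternatives over a continuum, and do not call into question the fixed-grid test of Miyazaki and Im under its stated conditions.

# Supplementary Material

## A Notation and conventions

Constants in $\lesssim$ and $\asymp$ may depend on the model, but not on $n$, $z$ or $P\in\mathcal P$. Letters introduced within a proof are local to it.

The sample is exhausted in Section 3.2 with probability $o(1)$, independently of $P$. We therefore analyze the tests as if all Poisson blocks were available. The fits in distinct cells are then independent.

Let $Q\in\mathcal Q$ be supported in $\overline B(y_*,\rho)$. Its Fréchet function $\frac12\int d^2(\cdot,y)\,Q(dy)$ is at most $\rho^2/2$ at $y_*$ and exceeds $\rho^2/2$ outside $\overline B(y_*,2\rho)$. A minimizing geodesic between two points of that ball stays in $\overline B(y_*,4\rho)$, where (1) bounds the Hessian below by $I/2$. The Fréchet mean is therefore unique and nondegenerate, and is the only critical point in $\overline B(y_*,2\rho)$.

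## B Geometry of distance spheres

We use the following known results.

**(G1)** The cut time is continuous into $(0,\infty]$. If $y'$ is the cut point of $y$ along a geodesic, then $y$ is the cut point of $y'$ along the reversed geodesic. A cut point reached by only one minimizing geodesic is conjugate. These facts are standard.

**(G2)** On $S_o$, the cut time is locally Lipschitz where it is finite (Itoh and Tanaka, 2001).

**(G3)** The function $d(o,\cdot)$ is locally semiconcave on $\mathcal Y\setminus\{o\}$. That is, in charts it is locally the sum of a concave function and a smooth function (Mantegazza and Mennucci, 2003).

**(G4)** In a Blaschke manifold of diameter $R$, each cut locus $\operatorname{Cut}(o)$ is a closed embedded submanifold. The map $u\mapsto\operatorname{Exp}_o(Ru)$ is a smooth fiber bundle $S_o\to\operatorname{Cut}(o)$ whose fibers are great spheres (Besse, 1978, Chapter 5; see also McKay, 2013).

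### B.1 Loss of minimality beyond the cut point

For $v\in T_o\mathcal Y$, define the excess length
$$
E(v)=|v|-d(o,\operatorname{Exp}_ov)\ge0.
$$
The next lemma shows that it grows almost linearly beyond the cut point in almost every direction. Its proof stratifies conjugate vectors by multiplicity, in the manner of Warner (1965) and Itoh and Tanaka (1998).

**Lemma B.1.** *Let $q\ge2$ and $o\in\mathcal Y$. For almost every $u\in S_o$ with $c(u)<\infty$, and for every $\tau>0$,*
$$
E\big((c(u)+t)u\big)\ge t^{1+\tau}\quad\text{for all sufficiently small }t>0.
$$

*Proof.* We may assume $\tau<1$.

*Step 1. Comparison with another geodesic.* Put $r=c(u)$ and $y=\operatorname{Exp}_o(ru)$, and let $\xi$ be the terminal unit velocity at $y$. Consider any geodesic from $o$ of length $r'\ge r/2$ whose endpoint $y'$ is near $y$. Let $\xi'$ be its terminal unit velocity, and let $\tilde\xi$ be the parallel transport of $\xi$ to $y'$.

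Fix $t_0\in(0,r/2)$ smaller than half the injectivity radius near $y$. The function
$$
t\mapsto d\big(\operatorname{Exp}_{y'}(-t_0\xi'),\operatorname{Exp}_{y'}(t\tilde\xi)\big)
$$
is smooth near zero, jointly with its parameters. At zero it has value $t_0$ and derivative $\langle\xi',\tilde\xi\rangle$. Moreover,
$$
d\big(o,\operatorname{Exp}_{y'}(-t_0\xi')\big)\le r'-t_0,\qquad
d\big(\operatorname{Exp}_{y'}(t\tilde\xi),\operatorname{Exp}_y(t\xi)\big)\le C\,d(y,y').
$$
The triangle inequality and Taylor's formula give, for small $t>0$,
$$
E((r+t)u)\ge\tfrac t2|\xi'-\tilde\xi|^2-Ct^2-C\,d(y,y')-|r'-r|. \tag{B.1}
$$
If a second minimizing geodesic reaches $y$, then (B.1) gives a linear lower bound. It remains to treat directions for which the minimizing geodesic to the cut point is unique. By (G1), $ru$ is then a critical point of $\operatorname{Exp}_o$.

*Step 2. Conjugate vectors lie on smooth radial graphs.* Let $\mathcal C_i$ be the set of vectors at which $d\operatorname{Exp}_o$ has a kernel of dimension $i\ge1$. Let $\mathcal J$ be the Jacobian determinant of $\operatorname{Exp}_o$ in a local chart.

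Along the geodesic of a vector in $\mathcal C_i$, choose a basis of the normal Jacobi fields vanishing at $o$ whose first $i$ members vanish at the endpoint. The derivatives of these members at the endpoint are linearly independent. By the Wronskian identity, they are orthogonal to the values of the remaining members, which are also independent. Thus $\mathcal J$ vanishes to order exactly $i$ in the radial direction.

Consequently $\mathcal C_i$ is locally contained in $\{\partial_r^{i-1}\mathcal J=0\}$, where $\partial_r$ is the radial derivative. By the implicit function theorem, this set is locally a smooth radial graph $\Sigma=\{\varphi(u)u:u\in W\}$ with $W\subset S_o$ open. Cover each $\mathcal C_i$ by countably many such graphs. For each graph put
$$
G(u)=\operatorname{Exp}_o(\varphi(u)u).
$$

*Step 3. The map $G$ loses rank.* Suppose that $c(u)u\in\mathcal C_i\cap\Sigma$ and that the minimizing geodesic to $y$ is unique. We claim that $dG_u$ is not injective. For $i\ge2$, the kernel of $d\operatorname{Exp}_o$ meets $T\Sigma$ nontrivially by a dimension count.

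For $i=1$, choose coordinates centered at $c(u)u$ and $y$ in which
$$
\operatorname{Exp}_o(x',x_q)=(x',g(x',x_q)).
$$
Then $\partial_qg$ is a regular defining function for $\Sigma$. If the kernel were transverse to $\Sigma$, we would have $\partial_q^2g(0)\ne0$. The function $g(0,\cdot)$ would have a strict local extremum at zero, so the image of a small neighborhood of $c(u)u$ would omit points arbitrarily close to $y$.

However, uniqueness and compactness imply that minimizing vectors for points tending to $y$ converge to $c(u)u$. The image of every neighborhood of $c(u)u$ therefore contains a neighborhood of $y$. This contradiction proves the claim.

*Step 4. Almost minimizing geodesics.* For each $j\le q-2$, cover $\{u\in W:\operatorname{rank}dG_u=j\}$ by countably many charts in which
$$
G(x,w)=(x,G_2(x,w)),\qquad (x,w)\in\mathbb R^j\times\mathbb R^{q-1-j}.
$$
In such a chart, the rank is $j$ exactly where $\partial_wG_2=0$. Discard the points of this zero set that are not Lebesgue density points of it. Over all graphs and charts, this removes a null subset of $S_o$.

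A smooth function vanishes to infinite order at a density point of its zero set. Otherwise its first nonzero Taylor term would exclude zeros from a truncated open cone at that point. For each remaining direction $u$ from Step 3, a line in the $w$ coordinates therefore gives a curve $u(s)$ with $u(0)=u$, $u'(0)\ne0$ and
$$
|(G\circ u)'(s)|=O(|s|^l)\quad\text{for every }l.
$$

Let $\xi'(s)$ be the terminal unit velocity of the geodesic with initial vector $\varphi(u(s))u(s)$. By the Gauss lemma, $(\varphi\circ u)'=\langle(G\circ u)',\xi'\rangle$. Hence
$$
d(G(u(s)),y)+|\varphi(u(s))-r|=O(|s|^l)\quad\text{for every }l. \tag{B.2}
$$
The initial velocity of a geodesic is a smooth function of its endpoint, terminal velocity and length. Since $|u(s)-u|\gtrsim|s|$, equation (B.2) forces $|\xi'(s)-\tilde\xi|\gtrsim|s|$ for small $s$.

Insert these geodesics in (B.1), with $s=t^{\tau/4}$ and $l\ge8/\tau$. For some $c_1>0$ and all small $t$,
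$$
E((r+t)u)\ge c_1t^{1+\tau/2}-Ct^2\ge t^{1+\tau}. \qquad\square
$$

### B.2 The Blaschke condition

**Lemma B.2.** *If the cut time is constant on $S_o$ for every $o$, then $\operatorname{inj}\mathcal Y=\operatorname{diam}\mathcal Y$.*

*Proof.* Write $c_o$ for the constant. If every $c_o$ is infinite, so are both quantities. Otherwise $\mathcal Y$ is compact, and $c_o=\max_yd(o,y)$ is a $1$-Lipschitz function of $o$.

Let $\gamma:\mathbb R\to\mathcal Y$ be a unit-speed geodesic. Put $f(t)=c_{\gamma(t)}$ and $H(t)=t+f(t)$, so that $H$ is nondecreasing. By (G1), $f\circ H=f$. The $j$th iterate of $H$ is therefore $t\mapsto t+jf(t)$. This is nondecreasing for every $j$, so $f$ is nondecreasing.

Reversing $\gamma$ shows that $f$ is constant. Thus $c_o$ does not depend on $o$, and it equals both the injectivity radius and the diameter. $\square$

## C Smooth extensions and moment bounds

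**Lemma C.1.** *For smooth $\Phi$, there is a $C^{J+1}$ function $\Lambda:\mathbb H^2\to\mathbb R$ with bounded derivatives of orders $0,\ldots,J+1$ such that $\lambda=\Lambda\circ F$ for every $P\in\mathcal P$. If $\Phi\ge0$, then $\Lambda\ge0$ and $\|D\Lambda\|^2\lesssim\Lambda$. For $\Phi=d$, there is a Lipschitz $\Lambda$ with $\lambda=\Lambda\circ F$.*

*Proof.* By (1), $y\mapsto\ell_y$ is continuous into $\mathbb H$ on the closed $\rho$-neighborhood of $\mathcal K$. The set $\mathcal Q$ is weakly compact, so
$$
\mathcal M=\Big\{\int\ell_y\,Q(dy):Q\in\mathcal Q\Big\}
$$
is compact in $\mathbb H$. In the notation of Section A, the function $\int\ell_y\,Q(dy)$ equals the Fréchet function on $\overline B(y_*,5\rho)$ and exceeds $\rho^2/2$ outside $\overline B(y_*,2\rho)$. Its minimizer is thus the Fréchet mean, and is unique, interior and nondegenerate.

Since $\mathbb H$ embeds in $C^{J+2}$, uniform approximation and the implicit function theorem show that the minimizer $\mathfrak m(f)$ is unique and $C^{J+1}$ for $f$ in a neighborhood of $\mathcal M$. Cover $\mathcal M$ by finitely many balls such that $\mathfrak m$ is defined, with bounded derivatives in a chart, on the concentric balls of triple radius. Take smooth radial cutoffs $w_i$ with values in $[0,1]$, equal to one on the original balls and zero outside the doubled balls. Put $w=1-\prod_i(1-w_i)$ and
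$$
\Lambda(f,f')=w(f)\,w(f')\,\Phi(\mathfrak m(f),\mathfrak m(f')),
$$
extended by zero. This has the stated smoothness. For $\Phi=d$ it has uniformly bounded local Lipschitz constants, so it is Lipschitz.

If $\Lambda\ge0$ and $\|D^2\Lambda\|\le C$, then $0\le\Lambda+D\Lambda[x]+C\|x\|^2/2$ for every $x\in\mathbb H^2$. Minimizing over $x$ gives $\|D\Lambda\|^2\le2C\Lambda$. $\square$

In particular, $m_a=\mathfrak m\circ F_a$ is continuous.

**Lemma C.2.** *For every fixed $i\ge1$,*
$$
\|\mathbb E\widehat F^0(z)-F(z)\|\lesssim\varepsilon,\qquad \mathbb E\|\widehat F^0(z)-F(z)\|^i\lesssim\sigma^i. \tag{C.1}
$$
*For smooth $\Phi$, with $w(z)=\|D\Lambda(F(z))\|$, we have pointwise in $z$*
$$
|\mathbb E\widehat\lambda-\lambda|\lesssim w\varepsilon+\varepsilon^2,\qquad \operatorname{Var}\widehat\lambda\lesssim w^2\sigma^2+\sigma^4. \tag{C.2}
$$

*Proof.* Integrate the Taylor expansion of $f_a(y\mid\cdot)$ against $\ell_y$ over the closed $\rho$-neighborhood of $\mathcal K$. This shows that, on each cell, $F_a$ is within $Ch^\beta$ of an $\mathbb H$-valued polynomial of degree less than $\beta$.

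By the predictor density bounds, the expected normalized Gram matrix has spectrum in $[2/C_1,C_1/2]$ when $C_1$ is large. Bernstein's inequality for Poisson sums, applied to each entry, shows that the fit is replaced by zero with probability at most $Ce^{-\nu/C}$. This is smaller than every power of $n^{-1}$.

When the fit is retained, the cell contains $O(\nu)$ points, the regression weights are $O(1/\nu)$, and they reproduce polynomials of degree less than $\beta$. The fit is therefore bounded. Given the predictors, its bias is $O(h^\beta)$, and its noise is a sum of $O(\nu)$ independent centered terms of norm $O(1/\nu)$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) bounds the $i$th moment of the noise by $C\sigma^i$. Since $h^\beta\asymp\varepsilon\lesssim\sigma$, this proves (C.1).

Put $\overline F=\mathbb E\widehat F^0$. Given $\widehat F^0$, the mean of $\widehat\lambda$ is the Taylor polynomial of $\Lambda$ at $\widehat F^0$, evaluated at $\overline F$. Thus
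$$
|\mathbb E\widehat\lambda-\Lambda(\overline F)|\lesssim\sigma^{J+1}\lesssim\varepsilon^2,\qquad
|\Lambda(\overline F)-\lambda|\lesssim w\varepsilon+\varepsilon^2.
$$
Finally, $Z=\max_{j\le J}\|\widehat F^j-F\|$ is bounded, and
$$
\widehat\lambda=\lambda+D\Lambda(F)[\widehat F^1-F]+O(Z^2).
$$
The variance bound now follows from (C.1). $\square$

Write $\mu=\int\lambda$ and $v=\operatorname{sd}(\lambda)$. When $\Phi\ge0$, put $s=\varepsilon(\mu+\varepsilon^2)^{1/2}$.

**Lemma C.3.** *Let $\Phi$ be smooth.*

(i) *If $\kappa=2$, then $\mathbb E|\widehat T-v^2|\lesssim\varepsilon(\varepsilon+v)$.*

(ii) *If $\Phi\ge0$ and $\kappa\in\{2,4\}$, then $\mathbb E|\widehat\mu-\mu|\lesssim s$.*

(iii) *If $\Phi\ge0$ and $\kappa=4$, then $\mathbb E|\widehat T-v^2|\lesssim s^{1/2}(s+v)^{3/2}$.*

*Proof.* Let $B=\|\mathbb E\widehat\lambda-\lambda\|_2$, and let $H$ be the Hilbert–Schmidt norm of the covariance operator of $\widehat\lambda$ in $L^2$. This operator is block diagonal over the cells. Bounding the norm of each block by its trace and applying Cauchy–Schwarz gives
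$$
H\le N^{-1/2}\|\operatorname{Var}\widehat\lambda(\cdot)\|_2,\qquad \operatorname{Var}\widehat\mu\le N^{-1}\int\operatorname{Var}\widehat\lambda.
$$
Independence of $\widehat\lambda$ and $\widehat\lambda'$ gives $\mathbb E\widehat T=\operatorname{sd}(\mathbb E\widehat\lambda)^2$ and $\operatorname{Var}\widehat T\le2(v+B)^2H+H^2$. Hence
$$
\mathbb E|\widehat T-v^2|\lesssim(v+B)(B+\sqrt H)+H. \tag{C.3}
$$

For (i), equations (2) and (C.2) give $B\lesssim\varepsilon$ and $H\lesssim N^{-1/2}\sigma^2\asymp\varepsilon^2$. Now apply (C.3).

If $\Phi\ge0$, then $w^2\lesssim\lambda$ by Lemma C.1. Therefore
$$
B\lesssim s,\qquad \operatorname{Var}\widehat\mu\lesssim N^{-1}(\sigma^2\mu+\sigma^4)\lesssim s^2,
$$
which proves (ii).

For (iii), use $N^{-1/2}\sigma^4\asymp\varepsilon^4$, $N^{-1/2}\sigma^2\lesssim\varepsilon^2$, $\|\lambda\|_2\le\mu+v$ and $\varepsilon^2\le s$. These give
$$
H\lesssim\varepsilon^2(\mu+v)+\varepsilon^4\le s(s+v),
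$$
and (C.3) completes the proof. $\square$

## D Mixtures with matching moments

We use the moment-matching method of Lepski et al. (1999) and Juditsky and Nemirovski (2002). Here the moments are matched in the parameter of a nonlinear curve, which allows the distance constraint to hold exactly.

### D.1 A family with prescribed Fréchet means

Fix $y_0\in\mathcal K$. Let $U$ be uniform on the ball of radius $\rho$ in $T_{y_0}\mathcal Y$, and let $f_0$ be the volume density of $\operatorname{Exp}_{y_0}U$. For $|\theta|\le1$, put
$$
f_\theta(y)=f_0(y)\{1+\langle\theta,\operatorname{Log}_{y_0}y\rangle\}.
$$
These are densities of members of $\mathcal Q$. Their Fréchet means $M(\theta)$ solve $\int\operatorname{Log}_\omega y\,f_\theta(y)\,\mathrm{vol}(dy)=0$, and $M(0)=y_0$. By the implicit function theorem, $dM_0$ is the inverse Hessian of the Fréchet function times $\operatorname{Cov}(U)$. This is invertible, so $M$ has a smooth local inverse $\Theta$ near $y_0$.

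In all the constructions, the predictors are uniform. Every group other than group 2 has the same fixed response law, independent of $z$, with Fréchet mean $o$. This law is $f_{\Theta(o)}$ when $o$ is near $y_0$, or the analogue of $f_0$ centered at $o$ when $o\in\mathcal K$. Group 2 has conditional density $f_{\vartheta(z)}$. If $\|\vartheta\|_{C^\beta}\le1$, the resulting distribution belongs to $\mathcal P$, and
$$
\Delta=\operatorname{sd}(D_{12}),\qquad D_{12}(z)=d\big(o,M(\vartheta(z))\big).
$$

Fix a smooth $\phi:[0,1]^p\to[0,1]$ that equals one on $[1/3,2/3]^p$ and vanishes outside $[1/4,3/4]^p$.

### D.2 Divergence and separation

For an integer $K\ge2$, place mass $2^{1-K}\binom Kj$ at the point $j-1$, for $0\le j\le K$. The odd $j$ define a probability measure $\pi_0$, and the even $j$ define a probability measure $\pi_1$. A $K$th difference annihilates polynomials of degree less than $K$, so $\pi_0$ and $\pi_1$ have the same moments of those orders. The measure $\pi_0$ is supported in $[0,K]$ and has an atom at zero. The measure $\pi_1$ has atoms at $-1$ and $1$.

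Let $z_j+h[0,1]^p$, $1\le j\le N$, be subcubes with disjoint interiors, not necessarily covering $[0,1]^p$. Let $V:[-1,K]\times[0,1]^p\to T_{y_0}\mathcal Y$ be smooth, with
$$
V(0,\cdot)=0,\qquad |\partial_t^iV(t,x)|\le C_0\delta^i\quad(1\le i\le K). \tag{D.1}
$$
For $\iota=0,1$, define a prior $\Pi_\iota$ by setting
$$
\vartheta(z)=\theta_*+V\big(\zeta_j,(z-z_j)/h\big)
$$
on the $j$th cube, where the $\zeta_j$ are independent with law $\pi_\iota$. Off the cubes, $\vartheta$ may be random, provided it is independent of the $\zeta_j$ and has the same law under both priors. Assume $|\vartheta|\le1$ almost surely. Let $\overline P_\iota$ be the resulting law of the data.

**Lemma D.1.** *If $\nu=nh^p\ge1$ and $\nu\delta^2\le1$, then*
$$
\operatorname{KL}(\overline P_1\|\overline P_0)\le CN(\nu\delta^2)^K,
$$
*where $C$ depends only on $K$ and $C_0$.*

*Proof.* Reveal $\vartheta$ off the cubes, which cannot decrease the divergence. Condition on it and on which cube, if any, contains each predictor of group 2. These variables have the same law under both priors. Given them, the cubes are independent.

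Consider a cube with $n_j$ observations $W_l$, with predictors rescaled to the unit cube. Relative to the law with $\zeta_j=0$, the two likelihoods are
$$
\mathcal L_\iota=\int\prod_{l\le n_j}\{1+g_t(W_l)\}\,\pi_\iota(dt),\qquad
g_t(x,y)=\frac{\langle V(t,x),\operatorname{Log}_{y_0}y\rangle}{1+\langle\theta_*,\operatorname{Log}_{y_0}y\rangle}.
$$
Each $g_t$ is centered under the reference law, and $\mathcal L_0\ge\pi_0\{0\}>0$. Expand the product. Terms indexed by different subsets of observations are orthogonal, so the chi-square divergence in this cube is at most
$$
C\sum_{i\ge1}\binom{n_j}i\|G_i\|_2^2,\qquad G_i=\int g_t^{\otimes i}\,(\pi_1-\pi_0)(dt).
$$
By (D.1), $|g_t|\le C\delta$, so $|G_i|\le2(C\delta)^i$ for all $i$. For $i<K$, the Leibniz rule and $\delta\le1$ give $|\partial_t^Kg_t^{\otimes i}|\le C\delta^K$. Taylor's formula and the matching moments then give $|G_i|\le C\delta^K$.

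Since $\mathbb E\binom{n_j}i\le\nu^i/i!$, the expected chi-square divergence is at most
$$
C\delta^{2K}\sum_{i<K}\nu^i+C\sum_{i\ge K}\frac{(C^2\nu\delta^2)^i}{i!}\lesssim(\nu\delta^2)^K.
$$
Bound the Kullback–Leibler divergence in each cube by the chi-square divergence, and sum over the cubes. $\square$

We also record how separation arises. Suppose that $D_{12}=r$ on the part of each cube where $\phi=0$. Suppose also that $|D_{12}-r|\ge\varsigma$ where $\phi=1$, in each cube whose $\zeta_j$ equals a specified atom of $\pi_1$. If $N\to\infty$, both sets have volume $\gtrsim Nh^p$ with $\Pi_1$-probability tending to one. Any constant differs from $D_{12}$ by at least $\varsigma/2$ throughout one of them. On that event,
$$
\Delta\gtrsim(Nh^p)^{1/2}\varsigma. \tag{D.2}
$$

Finally, suppose that both priors are supported on $\mathcal P$ and that $\Pi_1(\Delta\ge\varepsilon_n)\to1$. Pinsker's inequality gives, for any tests $\psi_n$,
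$$
\operatorname{pow}(\psi_n,\varepsilon_n)\le\int\mathbb E_P\psi_n\,\Pi_0(dP)+\sqrt{\operatorname{KL}(\overline P_1\|\overline P_0)/2}+o(1). \tag{D.3}
$$

## E Proofs of the main results

### E.1 Proof of Theorem 4.1

*Part (i).* If $R=\infty$, there are no cut points and $d^2$ is smooth. Suppose $R<\infty$, and put $\mathcal C=\{(y,y'):d(y,y')=R\}$.

The space $\mathcal Y\setminus\{o\}$ deformation retracts onto the closed manifold $\operatorname{Cut}(o)$. The dimension of $\operatorname{Cut}(o)$ is thus the top degree of the mod 2 homology of $\mathcal Y\setminus\{o\}$, and does not depend on $o$. By (G4), the map
$$
\Gamma(o,u)=(o,\operatorname{Exp}_oRu)
$$
on the unit tangent bundle has constant rank. Its image is $\mathcal C$, and its fibers are great spheres of one dimension.

Along a convergent sequence in $\mathcal C$, any Hausdorff limit of fibers is a great sphere of that dimension contained in the limiting fiber. It therefore equals that fiber. It follows that $\Gamma$ is open onto $\mathcal C$. By the constant rank theorem, $\mathcal C$ is a compact embedded submanifold of $\mathcal Y\times\mathcal Y$.

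In the product metric,
$$
R-d(y,y')=\sqrt2\,\operatorname{dist}\big((y,y'),\mathcal C\big).
$$
One inequality holds because $d$ is $\sqrt2$-Lipschitz. For the other, extend a minimizing geodesic from $y$ to $y'$ by $\{R-d(y,y')\}/2$ at each end, using any direction if $y=y'$. The extension has length $R=\operatorname{inj}\mathcal Y$, so its pair of endpoints lies in $\mathcal C$.

Hence $(R-d)^2$ is smooth in a tubular neighborhood of $\mathcal C$, while $d^2$ is smooth on $\{d<R\}$. The function $\cos(\pi d/R)=-\cos\{\pi(R-d)/R\}$ is an entire function of either square, so it is smooth everywhere.

*Part (ii).* By Lemma B.2, the cut time is nonconstant on some $S_o$. If its gradient vanished almost everywhere on the open set $\{c<\infty\}$, then (G2) would make it locally constant there. A nonempty finite level set would then be open and closed in the connected sphere $S_o$, a contradiction.

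We can therefore choose $u$ that satisfies the conclusion of Lemma B.1 and at which $c$ is differentiable with nonzero gradient. Write this gradient as $gw$, where $g>0$ and $w\perp u$ is a unit vector. Put
$$
r=c(u),\qquad v(t)=r(u\cos t+w\sin t),\qquad \eta(t)=\operatorname{Exp}_ov(t).
$$
For small $t\ge0$, the cut time of $v(t)/r$ is $r+gt+o(t)\ge r$. Thus $d(o,\eta(t))=r$.

For the other side, let $v_0=(r+gt/4)u$ and
$$
v_+=2v_0-v(-t)=(r+gt/2)u+rtw+O(t^2).
$$
The length of $v_+$ is $r+gt/2+O(t^2)$. Its direction is $u+tw+O(t^2)$, which has cut time $r+gt+o(t)$. Hence $E(v_+)=0$ for small $t>0$.

By (G3) and the smoothness of $\operatorname{Exp}_o$, the function $E$ is semiconvex near $ru$. Since $v_0$ is the midpoint of $v_+$ and $v(-t)$,
$$
r-d(o,\eta(-t))=E(v(-t))\ge2E(v_0)-Ct^2.
$$
We may assume $\tau<1$. Lemma B.1, applied with $\tau/2$, makes the right side at least $t^{1+\tau}$ for small $t$. $\square$

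### E.2 Upper bounds in Theorems 4.2 and 4.3

Under the null, every $\lambda$ is constant. In type I this holds because the continuous function $m_b-m_a$ takes at most two values on a connected set.

Conversely, use the identity $\operatorname{sd}(g)^2=\frac12\iint\{g(z)-g(z')\}^2$ and the equivalence of arc and chord lengths on a circle. With maxima over the triples $(a,b,\Phi)$, these give
$$
\Delta\lesssim\max\operatorname{sd}(\lambda)\ \text{ in type I},\qquad
\Delta\lesssim\max\operatorname{sd}(\sqrt\lambda)\ \text{ in type II}. \tag{E.1}
$$
For $\lambda\ge0$, we have $(\lambda-\mu)^2\ge\mu(\sqrt\lambda-\sqrt\mu)^2$. Therefore
$$
v^2\ge\mu\operatorname{sd}(\sqrt\lambda)^2,\qquad \mu\ge\operatorname{sd}(\sqrt\lambda)^2. \tag{E.2}
$$

*Type I.* By Lemma C.3(i) and Markov's inequality, there is $A_1$ such that $|\widehat T-v^2|\le A_1\varepsilon(\varepsilon+v)$ for all triples, with probability at least $1-\alpha/2$. Take $A=A_1$ in (3). On this event the test accepts under the null, and rejects if some $v/\varepsilon$ exceeds a large constant. With (E.1), this proves the upper bound in Theorem 4.2(i). Replacing $A$ by $g_n$ gives the test required in Theorem 4.3(i).

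*Type II, uniform level.* By Lemma C.3, there is $A_1$ such that, with probability at least $1-\alpha/2$, all triples satisfy
$$
|\widehat\mu-\mu|\le A_1s,\qquad |\widehat T-v^2|\le A_1s^{1/2}(s+v)^{3/2}.
$$
Work on this event. Since $A_1s\le(\mu+\varepsilon^2)/2+A_1^2\varepsilon^2/2$, there is $A_2$, depending only on $A_1$, such that
$$
s^2/A_2\le\varepsilon^2\{\max(\widehat\mu,0)+\varepsilon^2\}\le A_2s^2.
$$
Take $A=A_1A_2$ in (3). Under the null, $\widehat T\le A_1s^2$ and the test accepts.

If some triple has $\operatorname{sd}(\sqrt\lambda)\ge A_3\varepsilon$ with $A_3\ge1$, then (E.2) gives $v^2\ge A_3^2s^2/2$. For large $A_3$, it follows that $\widehat T\ge v^2/2>AA_2s^2$, and the test rejects. With (E.1), this proves the upper bound in Theorem 4.2(ii).

*Type II, pointwise level.* Use $\kappa=2$ and put $t_n=\sqrt{g_n}$. Reject if some triple satisfies
$$
\widehat\mu>t_n\varepsilon^2\quad\text{and}\quad\big(\widehat\mu<1/t_n\ \text{ or }\ \widehat T>t_n\varepsilon^2\big).
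$$
Fix a null distribution and a triple. If $\mu=0$, then $\widehat\mu=O_p(\varepsilon^2)$ by Lemma C.3(ii). If $\mu>0$, then $\widehat\mu\to\mu$ in probability and $\widehat T=O_p(\varepsilon^2)$. The rejection probability therefore tends to zero.

If $\Delta\ge g_n\varepsilon$ and $n$ is large, then some triple has $\operatorname{sd}(\sqrt\lambda)\ge2t_n\varepsilon$. For this triple $\mu\ge4t_n^2\varepsilon^2$, so $\widehat\mu/\mu\to1$ in probability, uniformly over the alternative. There are two cases.

- If $\mu<1/(2t_n)$, then $t_n\varepsilon^2<\widehat\mu<1/t_n$ with probability tending to one.
- Otherwise, (E.2) gives $v^2\ge2t_n\varepsilon^2$, and Lemma C.3(i) gives $\widehat T/v^2\to1$ in probability.

In both cases the test rejects with probability tending to one, uniformly over the alternative.

*Type III.* Here $\sigma\asymp\varepsilon_{n,\infty}$ and $\Lambda$ is Lipschitz. By (C.1),
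$$
\mathbb E\big|\operatorname{sd}(\Lambda\circ\widehat F^0)-\operatorname{sd}(D_{ab})\big|\le\mathbb E\|\Lambda\circ\widehat F^0-D_{ab}\|_2\lesssim\varepsilon_{n,\infty}.
$$
Markov's inequality proves the upper bound in Theorem 4.2(iii). $\square$

### E.3 Lower bounds in Theorems 4.2 and 4.3

In each construction $\delta=c_0h^\beta$ for a small constant $c_0$. The function $V$ satisfies (D.1) and vanishes where $\phi=0$. Its $x$-derivatives of each fixed order, and $\theta_*$, are $O(\delta)$, with constants independent of $c_0$. Each rescaled bump thus has $C^\beta$ norm $O(c_0)$. The supports are disjoint, so $\|\vartheta\|_{C^\beta}\le1$ when $c_0$ is small.

*Step 1. The rate $\varepsilon_{n,2}$.* Take any $y_0\in\mathcal K$ and a fixed point $o\ne y_0$ close to it. Choose a unit vector $e$ such that $t\mapsto d(o,M(te))$ has nonzero derivative at zero. Use the cells of Section 3.2 with $\kappa=2$, and set
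$$
K=2,\qquad\theta_*=0,\qquad V(t,x)=t\delta\phi(x)e.
$$
Here $\pi_0$ is the point mass at zero, so $\Pi_0$ is a single null distribution that does not depend on $n$.

By (2) and Lemma D.1, the divergence is $O(c_0^4)$. By (D.2), $\Delta\gtrsim c_0\varepsilon_{n,2}$ with $\Pi_1$-probability tending to one. For small $c_0$, (D.3) proves the lower bound in Theorem 4.2(i). Letting $n\to\infty$ and then $c_0\to0$ proves the lower bound in Theorem 4.3(i).

*Step 2. The rate $\varepsilon_{n,4}$ for $q\ge2$.* Take $o=y_0\in\mathcal K$ and orthonormal vectors $e_1,e_2\in T_o\mathcal Y$. Use the cells with $\kappa=4$. Define
$$
\omega(x)=\Theta\Big(\operatorname{Exp}_o\big[\delta e_1\cos\{\pi\phi(x)\}+\delta e_2\sin\{\pi\phi(x)\}\big]\Big),
$$
and set
$$
K=4,\qquad\theta_*=\Theta(\operatorname{Exp}_o\delta e_1),\qquad V(t,x)=\tfrac t2\{\omega(x)-\theta_*\}.
$$
The measure $\pi_0$ is supported on $\{0,2\}$. For both values, the mean of group 2 stays on the sphere of radius $\delta$ about $o$. Thus $D_{12}\equiv\delta$ under $\Pi_0$.

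If $\zeta_j=1$, then where $\phi=1$,
$$
\vartheta=\tfrac12\big\{\Theta(\operatorname{Exp}_o\delta e_1)+\Theta(\operatorname{Exp}_o(-\delta e_1))\big\}=O(\delta^2).
$$
Hence $D_{12}=O(\delta^2)$ there, and (D.2) holds with $\varsigma=\delta/2$. By (2) and Lemma D.1, the divergence is $O(c_0^8)$. For small $c_0$, (D.3) proves the lower bound in Theorem 4.2(ii).

*Step 3. Type III.* Take $o$, $r$ and $\eta$ from Theorem 4.1(ii) and Assumption 2, and put $y_0=\eta(0)$. To cover pointwise valid tests, we build one null prior for all sample sizes.

Given $\tau>0$, choose $\gamma$ and $\tau'>0$ with
$$
\frac1{2\beta+p}<\gamma<\frac1p,\qquad \gamma\beta(1+\tau')<\frac\beta{2\beta+p}+\tau.
$$
Then choose $K\ge2$ with $K\{\gamma(2\beta+p)-1\}>1$.

For $l\ge1$, tile the cube $R_l=[1/(l+1),1/l]^p$ by $N_l$ equal cells of side $h_l\asymp2^{-\gamma l}$. On these cells use
$$
\delta_l=c_0h_l^\beta,\qquad\theta_*=0,\qquad V_l(t,x)=\Theta\big(\eta(t\delta_l\phi(x))\big).
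$$
Put $\vartheta=0$ elsewhere. The series of bumps converges in $C^{\lceil\beta\rceil-1}$, and its partial sums have $C^\beta$ norm $O(c_0)$. Thus $\|\vartheta\|_{C^\beta}\le1$ for small $c_0$.

Let $\Pi_0$ draw the coefficients in all cells of all $R_l$ independently from $\pi_0$. These coefficients lie in $[0,K]$. For small $c_0$, Theorem 4.1(ii) therefore gives $D_{12}\equiv r$ under $\Pi_0$.

For $2^l\le n<2^{l+1}$, define $\Pi_1$ in the same way, except that the coefficients in $R_l$ have law $\pi_1$. For these cells and large $n$,
$$
\nu\asymp n^{1-\gamma p}\to\infty,\qquad N_l\le n,\qquad \nu\delta_l^2\lesssim n^{1-\gamma(2\beta+p)}.
$$
Lemma D.1 and the choice of $K$ give $\operatorname{KL}(\overline P_1\|\overline P_0)\to0$.

In a cell with coefficient $-1$, we have $D_{12}\le r-\delta_l^{1+\tau'}$ where $\phi=1$, once $l$ is large. Since $N_l\to\infty$ and $N_lh_l^p\asymp l^{-2p}$, equation (D.2) gives
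$$
\Delta\gtrsim(\log n)^{-p}\,n^{-\gamma\beta(1+\tau')}
$$
with $\Pi_1$-probability tending to one. This bound eventually exceeds $n^{-\beta/(2\beta+p)-\tau}$. By (D.3), any tests satisfy
$$
\operatorname{pow}\big(\psi_n,n^{-\beta/(2\beta+p)-\tau}\big)\le\int\mathbb E_P\psi_n\,\Pi_0(dP)+o(1).
$$

For tests with uniform level $\alpha$, the integral is at most $\alpha$. This proves the lower bound in Theorem 4.2(iii). The prior $\Pi_0$ does not depend on $n$, so for pointwise valid tests the reverse Fatou lemma bounds the limit superior of the integral by $\alpha$. This proves Theorem 4.3(ii). $\square$

### E.4 Proof of Corollary 5.1

By Theorem 4.2, it suffices to identify the type.

For (i), every Blaschke metric on a sphere is round, by the theorem of Green, Berger, Kazdan, Weinstein and Yang; see Besse (1978) and McKay (2013, Section 3).

For (ii), the simply connected case is the Cartan–Hadamard theorem. Otherwise the injectivity radius is finite, so type II would require compactness. A compact nonpositively curved manifold has infinite fundamental group, whereas that of a Blaschke manifold with $q\ge2$ has order at most two (McKay, 2013, Section 6).

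For (iii), the injectivity radius of the product is at most the diameter of the compact factor. This is strictly less than the diameter of the product. $\square$

A recent preprint (OpenAI, 2026) announces that every Blaschke manifold is a compact rank-one symmetric space. That would make the list of compact type II manifolds explicit. None of our proofs uses it.
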